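# Equipartition of Variable Importance in Density Estimation Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density estimation tree (DET) reports, for each feature, the reduction in integrated squared error obtained by splitting on it. In this paper we ask what this variable importance measures when many features affect the density. We show that it stops measuring their strength. For a broad class of smooth densities on $[0,1]^d$, with dependence allowed, every feature receives between $0.536/d$ and $2.183/d$ of the total importance once $d$ is large, however much the features differ. We determine the two optimal constants exactly. The strongest feature can approach the lower one and the weakest the upper one. For monotone densities we give bounds valid in every dimension, which locate the onset of the effect. The results describe the large-sample limit of the greedy tree under any pruning rule that makes the density estimate consistent.

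**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Theory

**Keywords:** Decision trees, density estimation, variable importance

## 1. INTRODUCTION

Ram and Gray [1] proposed DETs as density estimators that can be read as well as evaluated. One of their main outputs is a chart of relative variable importance, meant to identify the dimensions that most affect the density. *In this paper we determine what that chart shows when the data are plentiful and many features are relevant.* To our knowledge this question has not been studied.

**Density estimation trees.** A DET starts from the bounding box of $N$ observations. A node $t$ with $|t|$ observations and volume $V_t$ has error $R(t)=-|t|^2/(N^2V_t)$. Each node is split along the coordinate, and at the position, that reduces the error most. The tree is then pruned, and the estimate on a leaf is $|t|/(NV_t)$.

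**Variable importance.** The importance of a feature is the sum of the error reductions at the nodes split on it [1, 2]. Its *share* is its importance divided by the total over all features.

### 1.1 Importance and Strength

The reductions in a DET compound. A good split raises the squared norm of the estimate, and later reductions are proportional to that norm. A feature therefore earns more by being used late, while the greedy rule uses strong features early.

**Motivating example.** Take independent binary features with $\Pr(X_j=1)=p_j$, where $0<p_1<\dots<p_d<0.14$. Measure volume by counting, as in [1], and replace frequencies by probabilities. Splitting any node on feature $j$ multiplies its value of $-R$ by $1+\gamma_j$, where $\gamma_j=(1-2p_j)^2>1/2$. The tree thus splits on features $1,2,\dots,d$ in order, and the importance of feature $j$ is proportional to
$$\gamma_j\prod_{i<j}(1+\gamma_i).$$
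The ratio of consecutive terms is at least $2\gamma_{j+1}>1$. So the features are ranked exactly opposite to their distance from uniformity. For $p=(0.01,0.04,0.07,0.10)$ the shares are 10%, 18%, 29% and 43%.

Continuous features can be split repeatedly, and a different law emerges. Strong features are split until they are no more attractive than weak ones. After that all features take turns, and nearly all of the importance is awarded in this second phase. Table 1 summarizes the results. There $a_j$ is the size of the slope of the log-density in direction $j$.

**Table 1: Share of a feature in the large-sample limit**

| Setting | Share | Where |
|---|---|---|
| Monotone, $\sum_i a_i^2\le1$ | of order $a_j^2/\sum_i a_i^2$ | Theorem 1 |
| Monotone, all $a_i^2\ge C_0(\log d)/d$ | of order $1/d$ | Theorem 1 |
| Regular density, $d$ large | between $0.536/d$ and $2.183/d$ | Theorem 2 |
| A step feature added to $d$ regular ones | at most $e^{-cd}$ | Example 3 |

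**Remark.** With probabilities in place of frequencies, the DET criterion is the CART criterion for uniform inputs and a regression function proportional to the density. Theorems 1 and 2 therefore also describe the mean decrease in impurity (MDI) of population regression trees.

### 1.2 Overview

Section 2 reviews earlier work. Section 3 defines the population tree, proves the two laws, and transfers them to trees learned from data. Section 4 verifies the hypotheses for standard families, shows that the constants are optimal, and gives a repair. Section 5 discusses limitations.

## 2. FURTHER RELATED WORK

Louppe et al. [3] computed the limiting importance for totally randomized trees with categorical inputs. For greedy trees the closest work is by Scornet [4]. He showed that in additive regression with independent inputs, the MDI of a feature is the variance of its component. He also exhibited a two-dimensional multiplicative model in which MDI depends on how a tie is broken. Dependence on the order of splits is thus known. What we add is a law that holds for every tie-breaking rule over a nonparametric class with interactions. It concerns the limit itself, unlike the selection biases studied in [5, 6].

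Several ingredients have precedents. Klusowski [7] related the balance of an optimal split to its gain. Our condition (A2) is in the spirit of the sufficient impurity decrease condition of Chi et al. [8]. Passing from empirical to population splits follows Scornet, Biau and Vert [9]. At fine scales the tree behaves like greedy bit allocation in quantization, where each bit divides the largest distortion by four [10]. Awaya and Ma [11] defined a different importance for density trees, based on Kullback–Leibler gains.

## 3. THE LIMIT OF VARIABLE IMPORTANCE

### 3.1 The Population Tree

Let $f$ be a density on $[0,1]^d$, bounded away from $0$ and $\infty$. Write $\phi=\log f$ and $\|f\|^2=\int f^2$. For a box $t$ with sides $h_1,\dots,h_d>0$, put
$$P(t)=\int_t f,\qquad W(t)=\frac{P(t)^2}{V_t}.$$
Thus $-W$ is the population version of $R$.

Let $m_i$ be the density of coordinate $i$ conditional on $t$, rescaled to $[0,1]$, and let $F_i$ be its distribution function. Splitting coordinate $i$ at relative position $v$ has gain
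$$W(t_L)+W(t_R)-W(t)=W(t)\,\gamma_i(t,v),\qquad \gamma_i(t,v)=\frac{(F_i(v)-v)^2}{v(1-v)}.$$
Since $F_i(v)-v=\int(m_i-1)(\mathbb I_{[0,v]}-v)$, the Cauchy–Schwarz inequality gives
$$\gamma_i(t,v)\le\int_0^1(m_i-1)^2. \tag{1}$$
Put $\gamma_i(t)=\max_v\gamma_i(t,v)$ and $\gamma(t)=\max_i\gamma_i(t)$. The maxima exist because $\gamma_i(t,v)$ is continuous in $v$ and tends to zero at both ends.

**Definition 1.** *A population tree is an infinite tree with root $[0,1]^d$ in which every node is split at a maximizer of $\gamma_i(t,v)$, with ties broken arbitrarily. The importance and share of feature $j$ are*
$$I_j=\sum_{t\text{ split on }j}W(t)\gamma(t),\qquad S_j=\frac{I_j}{\sum_iI_i}.$$

Define the *fit* of a box by
$$\rho(t)=\frac{W(t)}{\int_tf^2}=\frac{(\mathbb Ee^{\phi(U)})^2}{\mathbb Ee^{2\phi(U)}},\qquad U\text{ uniform on }t.$$
For a point $x$, let $s_1,s_2,\dots$ be the nodes on its path that are split on $j$. Exchanging sum and integral gives
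$$\frac{I_j}{\|f\|^2}=\mathbb E\,Y_j(X),\qquad Y_j(x)=\sum_m\rho(s_m)\gamma(s_m), \tag{2}$$
where $X$ has density $f^2/\|f\|^2$.

### 3.2 Gain and Fit Within a Node

In this subsection $\phi$ is $C^1$ with $|\partial_i\phi|\le K$ for all $i$. The positive constants $c,C$ may change from line to line. They depend only on the constants in the hypotheses and, except in Section 3.5, never on $d$. We write $A\asymp A'$ for $cA'\le A\le CA'$. Put
$$b_i(t)=h_i\min_t|\partial_i\phi|,\qquad B_i(t)=h_i\max_t|\partial_i\phi|,\qquad B(t)=\max_iB_i(t).$$
Each $B_i$ is nonincreasing along every path.

**Lemma 1.** *For every box,*
$$\tfrac14v(1-v)\,b_i^2e^{-2B_i}\le\gamma_i(t,v)\le\tfrac14v(1-v)\,B_i^2e^{2B_i}.$$
*If $B_i>0$, every maximizing $v$ satisfies $4v(1-v)\ge(b_i/B_i)^2e^{-4B_i}$.*

PROOF. The derivative $(\log m_i)'$ is a weighted average of values of $h_i\partial_i\phi$, which have one sign if $b_i>0$. So $b_i\le|(\log m_i)'|\le B_i$. As $m_i$ equals 1 somewhere, $e^{-B_i}\le m_i\le e^{B_i}$. Hence $b_ie^{-B_i}\le|m_i'|\le B_ie^{B_i}$.

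The function $F_i(v)-v$ vanishes at 0 and 1, so it equals $-\frac12v(1-v)m_i'(\xi)$ for some $\xi$. This proves the bounds. Comparing a maximizer with $v=1/2$ proves the last claim. □

We use the bounded differences inequality [12]. If a function $r$ of independent variables changes by at most $e_i$ when variable $i$ changes, then
$$\mathbb Ee^{s(r-\mathbb Er)}\le\exp\Big(\frac{s^2}8\sum_ie_i^2\Big)\quad\text{for all real }s. \tag{3}$$

**Lemma 2.** *For every box,*
$$\tfrac12e^{-K}\sum_i\gamma_i(t)\le-\log\rho(t)\le\tfrac12\sum_iB_i(t)^2.$$

PROOF. For the upper bound, apply Jensen's inequality to the numerator of $\rho$ and Eq. 3 to the denominator.

For the lower bound, let $q$ be the conditional density on $t$, rescaled to the unit cube. Jensen's inequality and subadditivity of entropy give
$$-\log\rho(t)=\log\int q^2\ge\int q\log q\ge\sum_i\int m_i\log m_i.$$
For $0<y\le e^K$ we have $y\log y-y+1\ge\frac12e^{-K}(y-1)^2$. Apply this to $m_i$ and use Eq. 1. □

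**Lemma 3.** *Suppose $\gamma(t)\ge cB(t)^2>0$ for every box. If a node $t$ of a population tree is split on $j$ at $v$, then*
$$\gamma(t)\asymp B_j(t)^2\asymp B(t)^2,\qquad c\le v\le1-c.$$
*Moreover, $B\to0$ along every path, and $\sum_iI_i=\|f\|^2-1$.*

PROOF. Lemma 1 gives $cB^2\le\gamma(t)\le Cv(1-v)B_j^2$, which implies the displayed claims. Each split on $j$ therefore multiplies $B_j$ by at most $1-c$. On any path some coordinate $j$ is split infinitely often, and $B\le CB_j$ at those splits. Hence $B\to0$.

The oscillation of $\phi$ on $t$ is at most $dB(t)$. So the averages of $f$ over the nodes of depth $k$ converge boundedly to $f$. The gains above depth $k$ telescope to the squared norm of this piecewise constant function, minus 1. □

### 3.3 The Onset of Saturation

**Theorem 1.** *Suppose $\phi$ is $C^1$ and $a_i\le|\partial_i\phi|\le Ka_i$ everywhere, where the $a_i\in[0,1]$ are not all zero. Put $\Psi(\lambda)=\sum_i\min(a_i^2,\lambda)$. Then for every $d$ and every population tree,*
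$$c\int_0^{a_j^2}e^{-C\Psi(\lambda)}d\lambda\le\frac{I_j}{\|f\|^2}\le C\int_0^{a_j^2}e^{-c\Psi(\lambda)}d\lambda. \tag{4}$$
*In particular, there are $c_0,C_0>0$, depending only on $K$, such that for $d\ge2$:*

1. *If $\sum_ia_i^2\le1$, then $S_j\asymp a_j^2/\sum_ia_i^2$.*
2. *If all $a_i^2\ge C_0(\log d)/d$, then $S_j\asymp1/d$ for every $j$.*
3. *If $a_1=1$ and all other $a_i^2\le c_0(\log d)/d$, then $S_1\ge cd^{-1/2}$.*

PROOF. By Lemma 1, $\gamma_i(t)\asymp B_i(t)^2\asymp a_i^2h_i^2$, so Lemma 3 applies.

At every node, $a_ih_i\asymp\min(a_i,B(t))$. The upper bound is immediate, and so is the lower bound if $i$ has not been split. Otherwise let $t'$ be the last ancestor split on $i$. Lemma 3 gives $a_ih_i\ge cB_i(t')\ge cB(t')\ge cB(t)$. Lemma 2 now yields
$$-\log\rho(t)\asymp\Psi(B(t)^2).$$

A feature with $a_j=0$ is never split. If $a_j>0$, every path has infinitely many splits on $j$, since $a_jh_j\le B\to0$. Let $\lambda_m$ be the value of $a_j^2h_j^2$ at $s_m$. Then
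$$\lambda_1=a_j^2,\qquad c\le\lambda_{m+1}/\lambda_m\le1-c,\qquad \gamma(s_m)\asymp B(s_m)^2\asymp\lambda_m-\lambda_{m+1}. \tag{5}$$
The function $\Psi$ is nondecreasing, and $\Psi(\theta\lambda)\ge\theta\Psi(\lambda)$ for $0\le\theta\le1$. Hence $-\log\rho(s_m)\asymp\Psi(\lambda)$ for $\lambda\in[\lambda_{m+1},\lambda_m]$. Summing over $m$ bounds $Y_j(x)$ by the two integrals in Eq. 4, for every $x$. Eq. 2 then gives Eq. 4.

In case 1, use $\Psi\le1$. In case 2, put $a_*=\min_i a_i$ and use $d\min(\lambda,a_*^2)\le\Psi(\lambda)\le d\lambda$. For large $C_0$ this gives
$$c/d\le I_j/\|f\|^2\le C/d+Ce^{-cda_*^2}\le C/d.$$
In case 3, use $\Psi\le1+c_0\log d$ and $S_1\ge I_1/\|f\|^2$. □

Thus squared slopes that differ by a factor of order $d/\log d$ can give comparable importances. Case 3 shows that the threshold in case 2 has the right order.

### 3.4 Equipartition

We now drop monotonicity and find the exact constants.

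**Definition 2.** *The density $f$ is $(K,\kappa)$-regular if $\phi$ is $C^2$ and, for every $i$:*

- **(A1)** *$|\partial_i\phi|\le K$ and $\sum_k|\partial_i\partial_k\phi|\le K$ everywhere.*
- **(A2)** *$\gamma_i(t)\ge\kappa h_i^4$ for every box $t$.*

Condition (A1) bounds the total interaction of each feature with the rest. Condition (A2) says that no feature is invisible to the splitting rule. Example 1 verifies it for several families. Here $K$ may be very large and $\kappa>0$ very small.

**Lemma 4.** *Let $f$ be regular. Then Lemma 3 applies, and:*

1. *On every box, $\max_ih_i\le C\sqrt{B(t)}$, and each $\partial_i\phi$ oscillates by at most $C_1\sqrt{B(t)}$ for a constant $C_1\ge1$.*
2. *If $t'$ is the last proper ancestor of a node $t$ that is split on $i$, then $B(t')\le CB(t)$.*
3. *At every node, $\gamma_i(t)\ge cB(t)^2$ for all $i$.*

PROOF. Let $\bar h=\max_ih_i$. By (A2) and Lemma 1, $\kappa\bar h^4\le CB^2$. By (A1), $\partial_i\phi$ oscillates by at most $K\bar h$. This proves part 1 and shows $B>0$.

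Choose $i$ with $B_i=B$. If $\max_t|\partial_i\phi|\ge2K\bar h$, then $b_i\ge B/2$, and Lemma 1 gives $\gamma\ge cB^2$. Otherwise $B\le2K\bar h^2$, and (A2) gives the same bound. So Lemma 3 applies.

Now fix a node $t$, a point $x\in t$ and any $i$. Put $g=|\partial_i\phi(x)|$ and $\beta=B(t)$. If $t'$ exists, put $\beta'=B(t')\ge\beta$. By Lemma 3, the $i$th side of $t'$ is at most $Ch_i$ and $B_i(t')\ge c\beta'$. Part 1 then gives
$$h_i\,(g+C_1\sqrt{\beta'})\ge c\beta'. \tag{6}$$
Since $h_ig\le\beta$ and $h_i\le C\sqrt\beta$, we get $\beta'\le C\beta+C\sqrt{\beta\beta'}$. This proves part 2.

The function $y/(g+C_1\sqrt y)$ is increasing, so Eq. 6 also holds with $\beta$ in place of $\beta'$. That version also holds if $i$ has never been split, because then $h_i=1$ and $\beta\le K$. If $g\le2C_1\sqrt\beta$, it gives $h_i\ge c\sqrt\beta$, and part 3 follows from (A2). Otherwise it gives $b_i\ge gh_i/2\ge c\beta$, and part 3 follows from Lemma 1. □

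**Lemma 5.** *There is a function $\omega>0$, depending only on $K$ and $\kappa$, with $\omega(\delta)\to0$ as $\delta\to0$, such that $\Pr(|\partial_i\phi(X)|<\delta)\le\omega(\delta)$ for every regular $f$ and every $i$.*

PROOF. Fix the other coordinates and regard $g=\partial_i\phi$ as a function on $[0,1]$. The conditional density of $X_i$ is at most $e^{2K}$, so it suffices to bound the length of $\{|g|<\delta\}$.

In the inequality $\kappa h_i^4\le CB_i^2$, shrink the other sides of the box to points. It follows that every interval of length $h$ contains a point where $|g|\ge c_1h$. Take an integer $n\ge\max(2,2K/c_1)$. Since $g$ is $K$-Lipschitz, $|g|\ge c_1h/2$ throughout one of the $n$ equal parts of that interval.

Remove such a part from $[0,1]$ and repeat in each remaining part, as long as $h\ge2\delta/c_1$. After $k$ rounds, the remaining set has length $(1-1/n)^k$ and contains $\{|g|<\delta\}$. The number of rounds tends to infinity as $\delta\to0$. □

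Define
$$H(z)=\sum_{n\in\mathbb Z}4^nz\,e^{-4^nz},\qquad c_-=\tfrac34\min_{z>0}H(z),\qquad c_+=3\max_{z>0}H(z).$$
As a function of $\ln z$, $H$ has period $\ln4$ and Fourier coefficients $\Gamma(1-2\pi\mathrm ik/\ln4)/\ln4$. The identity $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$ gives $|H(z)\ln4-1|<0.0087$. Hence $c_->0.536$ and $c_+<2.183$.

**Theorem 2.** *Fix $K$ and $\kappa$. As $d\to\infty$,*
$$c_--o(1)\le d\,S_j\le c_++o(1),$$
*uniformly over all $(K,\kappa)$-regular densities, all population trees and all features $j$.*

PROOF. Fix $j$ and put $z_m=\frac43d\,\gamma(s_m)$, so that
$$d\,Y_j(x)=\tfrac34\sum_mz_m\,\rho(s_m).$$

*Bounds for every point.* By Lemmas 3 and 4, all sides shrink to zero, so the sequence is infinite. Also $z_m\asymp dB_j(s_m)^2$, and $B_j(s_m)$ decreases geometrically. Hence each interval $[z,2z]$ contains at most $C$ terms. Lemma 2 and Lemma 4(3) give $\rho(s_m)\le e^{-cz_m}$. Therefore
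$$d\,Y_j(x)\le C\quad\text{for every }x. \tag{7}$$

Fix $\epsilon>0$. Let $M$ be the first index with $z_M\le1/\epsilon$, and write $z=z_M$. The terms before $M$ contribute at most $C\epsilon$. We have $z_1\ge\kappa d$ by (A2), and $z_{m+1}\ge cz_m$ by Lemma 4(2). So $z\ge c/\epsilon$ for large $d$. From $s_M$ onward,
$$B^2\le C/(\epsilon d). \tag{8}$$
Below, $o(1)$ refers to $d\to\infty$ with $\epsilon,K,\kappa$ fixed, and is uniform in everything else.

*Good points.* Put $g_i=\partial_i\phi(x)$, and call $i$ *steep* if $|g_i|\ge d^{-1/8}$. Let $\eta=\omega(d^{-1/8})^{1/2}$. Call $x$ *good* if $j$ is steep and at most $\eta d$ features are not steep. By Lemma 5 and Markov's inequality, $X$ is good with probability $1-o(1)$. By Eq. 7, the other points contribute $o(1)$ to $d\,\mathbb EY_j$. Fix a good $x$.

*The features take turns.* For nodes on the path of $x$, put $u_i(t)=g_i^2h_i^2/12$. Suppose $B(t)\le d^{-1/3}$ and $i$ is steep. Lemma 4(1) gives $\partial_i\phi=(1+o(1))g_i$ throughout $t$. By Lemma 1,
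$$\gamma_i(t)=(\tfrac34+o(1))\,u_i(t),$$
and a split on $i$ occurs at $v=\frac12+o(1)$. Such a split multiplies $u_i$ by $\frac14+o(1)$. Hence for $m\ge M$,
$$z_m=(1+o(1))\,d\,u_j(s_m),\qquad z_{m+1}=(\tfrac14+o(1))\,z_m. \tag{9}$$

Let $t=s_m$ with $m\ge M$, and let $i$ be steep. We claim that
$$\tfrac14-o(1)\le u_i(t)/u_j(t)\le1+o(1). \tag{10}$$
The upper bound holds because $j$ is chosen at $t$. For the lower bound, Eq. 8 and Lemma 4(1) give $h_i<1$, so there is a last ancestor $t'$ split on $i$. By Lemma 4(2), $B(t')\le d^{-1/3}$ for large $d$. Since $i$ was chosen at $t'$,
$$(4+o(1))\,u_i(t)=u_i(t')\ge(1-o(1))\,u_j(t')\ge(1-o(1))\,u_j(t).$$
This proves Eq. 10. With $\sigma^2=\sum_{i\text{ steep}}u_i(t)$, we obtain
$$(\tfrac14-o(1))\,z_m\le\sigma^2\le(1+o(1))\,z_m. \tag{11}$$

*The fit.* Let $U$ be uniform on this node. Write
$$\phi(U)-\mathbb E\phi(U)=\ell+r,\qquad\ell=\sum_{i\text{ steep}}g_i(U_i-\mathbb EU_i).$$
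For $0<s\le4$,
$$\mathbb Ee^{s\ell}=\prod_{i\text{ steep}}\frac{\sinh(sg_ih_i/2)}{sg_ih_i/2}=\exp\Big(\frac{s^2\sigma^2}2+O(dB^4)\Big).$$
By Eq. 8, $\sigma^2$ is bounded and $dB^4=o(1)$.

The centered remainder $r$ changes by $o(B)$ when a steep coordinate changes, and by at most $B$ when one of the other $o(d)$ coordinates changes. The squares of these bounds sum to $o(dB^2)=o(1)$. Jensen's inequality and Eq. 3 give
$$\mathbb E(e^{sr}-1)^2\le\mathbb Ee^{2sr}-1=o(1)\qquad(s=1,2).$$
By Cauchy–Schwarz, $\mathbb Ee^{s(\ell+r)}=\mathbb Ee^{s\ell}+o(1)$ for $s=1,2$. Consequently
$$\rho(s_m)=(1+o(1))\,e^{-\sigma^2}. \tag{12}$$

*Summation.* By Eq. 9, the terms from $M$ onward are dominated by a geometric series. Eqs. 9, 11 and 12 therefore give
$$\sum_{n\ge0}\frac z{4^n}e^{-z/4^n}-o(1)\le\sum_{m\ge M}z_m\rho(s_m)\le\sum_{n\ge0}\frac z{4^n}e^{-z/4^{n+1}}+o(1).$$
Since $z\ge c/\epsilon$, extending either outer sum to all $n\in\mathbb Z$ adds at most $C\epsilon$. The extended sums are $H(z)$ and $4H(z)$. So at every good point,
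$$c_--C\epsilon-o(1)\le d\,Y_j(x)\le c_++C\epsilon+o(1).$$
Finally, Eq. 2 and Lemma 3 give $S_j=\mathbb EY_j/(1-\|f\|^{-2})$. Here $\|f\|^{-2}$ is the fit of the root, which is at most $e^{-cd}$ by Lemma 2 and (A2). Let $d\to\infty$ and then $\epsilon\to0$. □

Independent uniform features may be added without changing the result. They have zero gain and are never split, so $d$ counts only the relevant features.

### 3.5 Trees Learned from Data

Grow the greedy DET from $N$ independent observations, with candidate splits midway between consecutive values in a node. Splitting may stop at nodes smaller than a threshold $N_{\min}=o(N)$. Each child must contain at least $k_N$ observations, where $1\le k_N=o(N)$. Let $T_N$ be any pruned subtree, with estimate $\hat f_N$ and importance vector $\hat I$. In this subsection $d$ and $f$ are fixed, and constants may depend on them.

**Theorem 3.** *Let $f$ satisfy the hypotheses of Theorem 1 or be regular. If $\|\hat f_N-f\|\to0$ in probability, then the distance from $\hat I$ to the set of importance vectors of population trees tends to zero in probability.*

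*The consistency hypothesis holds, for example, if $k_N/\log N\to\infty$ and $T_N$ is obtained by cost-complexity pruning with penalty $\alpha_N\to0$.*

PROOF. Let $P_N$ be the empirical measure. The relative Vapnik–Chervonenkis inequalities [13, Theorem 5.1] show that, with probability tending to one, all boxes satisfy
$$|P_N(t)-P(t)|\le C\sqrt{\max(P_N(t),P(t))\,(\log N)/N}. \tag{13}$$
Put $w_N=N^{-7/4}$. With probability tending to one, in each coordinate no three observations lie within $3w_N$, and neither do the two smallest or the two largest. The respective failure probabilities are $O(N^3w_N^2)$ and $O(Nw_N)+o(1)$.

Every subsequence has a further subsequence along which, almost surely, these events eventually hold. For the first assertion we may also assume $\|\hat f_N-f\|\to0$ along it. Fix such an outcome.

*The splits converge.* Suppose empirical nodes $t_N$ converge to a box $t$ of positive volume, as the root does. Consider a candidate child of width $w$ in the split coordinate. If both its faces are midpoints, three observations lie within an interval of length $3w$. If one face belongs to the bounding box, the two extreme observations lie within $2w$. Thus $w\ge w_N$.

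By Eq. 13, the child's value of $-R$ is at most
$$C\,\frac{(w+(\log N)/N)^2}{w}\le Cw+o(1),$$
with $C$ depending on $t$. For small $w$, its sibling's value is at most $(1+Cw)$ times that of $t_N$. So splits near a face have gain at most $Cw+o(1)$.

Away from the faces, the empirical gains converge uniformly and the allowed positions become dense. Since $\gamma(t)>0$, every limit point of the chosen splits is a population maximizer. By diagonal extraction, any subsequence has a further one along which all splits of the unpruned tree converge to those of some population tree $T$.

*The importances converge.* Since $f$ is nonconstant on every box, consistency forces each fixed node to be eventually internal in $T_N$. Gains are nonnegative, so $\liminf\hat I_j\ge I_j(T)$ for each $j$. On the other hand,
$$\sum_j\hat I_j=\|\hat f_N\|^2-1/V_{\rm root}\to\|f\|^2-1=\sum_jI_j(T).$$
Hence $\hat I\to I(T)$, which proves the first assertion.

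*Consistency.* Suppose $k_N/\log N\to\infty$. By Eq. 13, $\hat f_N=(1+o(1))\bar f_N$ uniformly, where $\bar f_N$ is the orthogonal projection of $f$ onto the span of the leaf indicators. Let $\hat f^{(D)}$ be the estimate from the unpruned tree cut at depth $D$. Optimality of the pruning gives
$$\|\hat f_N\|^2\ge\|\hat f^{(D)}\|^2-2^D\alpha_N.$$
Let $N\to\infty$ along a subsequence as above, and then let $D\to\infty$. Lemma 3 yields $\liminf\|\bar f_N\|^2\ge\|f\|^2$. Hence $\bar f_N$, and with it $\hat f_N$, converges to $f$ in $L^2$. □

In particular, for regular $f$ and $d\ge d_0(K,\kappa)$, all shares reported by a consistent DET lie in $[0.536/d,\,2.183/d]$ with probability tending to one.

## 4. EXAMPLES

### 4.1 Densities Covered

**Example 1.** (Regular families) Assume (A1). Then (A2) holds for feature $i$, with $\kappa$ depending only on $K$ and $\mu>0$, in each of these cases:

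- (a) $|\partial_i\phi|\ge\mu$ everywhere.
- (b) $\nabla^2\phi\preceq-\mu\,\mathrm{Id}$ everywhere.
- (c) Feature $i$ is independent of the rest, and its log-density $\phi_i$ satisfies $|\phi_i'|+|\phi_i''|\ge\mu$ and $|\phi_i'''|\le K$.

It suffices to find a subinterval of $[0,1]$ of length at least $c$ on which $|(\log m_i)'|\ge ch_i^2$. There $m_i'$ has one sign and size at least $ch_i^2$. Taking a second difference gives $\max_v|F_i(v)-v|\ge ch_i^2$, and (A2) follows.

Case (a) is immediate. In case (b), $e^{\phi(x)+\mu x_i^2/2}$ is log-concave on the box. Marginals of log-concave functions are log-concave [14], so $(\log m_i)''\le-\mu h_i^2$. The first or last quarter of $[0,1]$ then serves.

In case (c), take a piece of the $i$th side of length $h_i\min(1,\mu/(4K))$. Either $|\phi_i'|\ge\mu/4$ throughout it, or $|\phi_i''|\ge\mu/4$ throughout it. In the first case the whole piece serves, and in the second its first or last quarter does.

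Case (b) includes Gaussians restricted to the cube, with mean in the cube, whose precision matrices have bounded absolute row sums and eigenvalues bounded away from zero. Case (c) allows multimodal features. Independent blocks of the three kinds may be combined.

### 4.2 Reversed Rankings

**Example 2.** (The constants are optimal) Fix an integer $r\ge0$ and a small $\tau>0$. Let $f\propto\exp(\sum_ia_ix_i)$, with
$$a_1=2^r(1+\tau)a,\qquad a_2=2^{-r}(1-\tau)a,\qquad a_i=a\quad(i\ge3).$$
Feature 1 is the strongest and feature 2 the weakest.

By Lemma 1, a split on $i$ has $(2v-1)^2\le4a_ih_i$. The sides decrease geometrically, so each side is a power of 2 times $e^{O(\sqrt{a_i})}$. Fix $a>0$ so small that this factor is $1+O(\tau^2)$.

Consider a split on feature 1 at a node $s_m$ with $m\ge M$. For $i\ge3$ we have $u_i/u_1=4^n(1-2\tau+O(\tau^2))$ for some integer $n$, and Eq. 10 forces $n=0$. At such a split on feature 2 we have $u_i/u_2=4^n(1+2\tau+O(\tau^2))$, which forces $n=-1$.

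Thus $\sigma^2/z_m$ is $1+O(\tau)$ for feature 1 and $\frac14+O(\tau)$ for feature 2. In both cases $z_m$ is a power of 4 times $(1+O(\tau))\,da^2/12$. The summation in Theorem 2 gives
$$d\,S_1=\tfrac34H(da^2/12)+O(\tau)+o(1),\qquad d\,S_2=3H(da^2/12)+O(\tau)+o(1).$$
The values of $\log_4d$ are dense modulo 1, and $\tau$ is arbitrary. So neither $c_-$ nor $c_+$ can be replaced by a better absolute constant. The weakest feature receives about four times the importance of the strongest, although its slope is more than $4^r$ times smaller.

**Example 3.** (A step feature) To a regular density $f$, add an independent feature $x_0$ whose density $q$ is positive and constant on each side of a single jump. Put $\chi=\int q^2-1>0$. Then
$$S_0\le\exp\big(-cd\min(1,\chi^2)\big).$$

Indeed, until it is split, feature 0 has relative gain $\chi$. By the equality case of Eq. 1, this is attained only at the jump. Afterwards its gain is zero. The other gains are positive and tend to zero, so each path has exactly one split on feature 0.

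That split occurs at a node $[0,1]\times t$, where $t$ is the root or a child of a node with $\gamma\ge\chi$ in a population tree for $f$. By Lemmas 1, 3 and 4(3), every side of $t$ is at least $c\min(1,\sqrt\chi)$. Condition (A2) and Lemma 2 give $\rho(t)\le\exp(-cd\min(1,\chi^2))$, where $\rho$ is the fit for $f$. By Eq. 2,
$$\frac{I_0}{\|qf\|^2}=\frac\chi{1+\chi}\,\mathbb E\rho(t),\qquad\text{while}\qquad\frac{\sum_{i\ge0}I_i}{\|qf\|^2}=1-\frac1{\|qf\|^2}\ge\frac\chi{1+\chi}.$$
The bound follows. A feature that confines almost all the data to a narrow band thus receives an exponentially small share.

**Example 4.** (Condition (A2) cannot be omitted) For $d\ge3$, let
$$f\propto\big(1+\tfrac12\sin2\pi x_1\sin2\pi x_2\big)\,e^{x_3+\dots+x_d}.$$
This density satisfies (A1). Features 1 and 2 have uniform marginals as long as neither has been split, while the others always have positive gain. Hence $S_1=S_2=0$.

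### 4.3 A Repair

The saturation comes from the weight $W(t)$ in Definition 1. Keep the same tree, but weight each relative gain by the mass of its node, as a likelihood-based importance does [11]:
$$\tilde I_j=\sum_{t\text{ split on }j}P(t)\gamma(t)=\int f(x)\sum_m\gamma(s_m)\,dx.$$
Under the hypotheses of Theorem 1, Eq. 5 gives $\tilde I_j\asymp a_j^2$ in every dimension. The population tree therefore does record the strengths of the features, and the usual weighting discards them.

## 5. DISCUSSION AND CONCLUSIONS

For the monotone densities of Theorem 1, DET importance reflects strength when the joint density is close to uniform. When many regular features are present, it is divided almost evenly among them. Any two shares then differ by a factor below 4.08, and that remaining difference can reverse the order of strength.

The results let $N$ grow first and $d$ second. They identify what the importance estimates, and give no sample size at which the limit is reached. The decisive nodes in Theorem 2 have depth at least of order $d\log d$, although the motivating example shows the same compounding at depth four. Moderate pruning does not help a strong feature: for large $d$, a population subtree that keeps a fraction $\theta$ of the total gain has all shares at most $2.183/(\theta d)$.

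We have not proved that leave-one-out pruning meets the consistency hypothesis of Theorem 3. Two other open cases are unbounded supports, where the bounding box grows with $N$, and trees whose depth is small compared with $d$.
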